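# Measure-symmetrization and two conjectures of Vitale

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Vitale's Steiner symmetrization of probability measures on $\mathbb R^d$, $d\ge2$. (1) Every distribution with finite second moment almost surely becomes asymptotically spherically symmetric under independent uniform directions. The expected number of steps at which it is far from symmetric is $O(d)$, and this order is optimal. (2) Along every sequence of directions that is not eventually constant up to sign, some compactly supported distribution fails to converge, even after rotations.

## 1. Introduction

Steiner symmetrization centers each chord of a convex body. Vitale [18] extended it to probability measures by centering the conditional distribution on each line parallel to a given direction, and he made two conjectures. The first says that the iterates are asymptotically spherically symmetric for some sequence of directions, and indeed for almost every random sequence. The second says that they converge weakly for every sequence. He exhibited sequences with a spherical limit for Gaussian measures and for uniform measures on convex bodies.

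Much is known for convex bodies. Almost every sequence rounds all bodies at once ([11], [17]), and $O(d)$ well-chosen steps bring a body within a bounded factor of a ball [9]. Certain slowly turning sequences make a body spin forever ([2], [3], [6]), so the second conjecture cannot hold literally. However, a sequence drawn from finitely many directions always gives convergence [8], and Ulivelli [16] recently proved that every sequence gives convergence after suitable rotations. For general measures there is no inclusion monotonicity or reflection symmetry to work with, and we know of no published treatment of either conjecture.

In Section 2 we prove the first conjecture for all distributions with finite second moment, with a bound linear in the dimension (Theorem 2). No density is required. The main tool is a dimension-free, asymptotically sharp stability form of Eaton's characterization of spherical distributions (Theorem 1).

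In Section 3 we show that the second conjecture holds for a given sequence only if that sequence is eventually constant up to sign (Theorem 3). Neither rotations nor a finite set of directions can rescue it. We also show that the exceptional null set in the first conjecture must depend on the distribution (Theorem 4).

## 2. Approach to spherical symmetry

### 2.1. Background

Throughout, $d\ge2$ and $\Pi_u$ is the orthogonal projection onto $u^\perp$. If $X$ has law $\mu$ and finite mean, then $S_u\mu$ is the law of
$$X_u=X-u\,E[u\cdot X\mid \Pi_uX].$$
Given unit vectors $u_1,u_2,\dots$, put $\mu_n=S_{u_n}\cdots S_{u_1}\mu$. Let $\bar\mu$ be the law of $\|X\|\Theta$, where $\Theta$ is uniform on $S^{d-1}$ and independent of $X$. Write $W_1,W_2$ for the Wasserstein distances and $M(\mu)=E\|X\|^2$. In this section $C$ denotes absolute constants.

When $M(\mu)<\infty$, orthogonality gives [18, Proposition 1]
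$$M(\mu)-M(S_u\mu)=E\|X-X_u\|^2=E\big[E(u\cdot X\mid\Pi_uX)^2\big].\tag{1}$$
The sequence $(\mu_n)$ is then relatively compact for $W_1$. We call it *asymptotically spherically symmetric* if all its weak limit points are spherically symmetric, or equivalently if $W_1(\mu_n,\bar\mu_n)\to0$. Averaging (1) over uniform $u$, define
$$\Delta(\mu)=d\int_{S^{d-1}}\big(M(\mu)-M(S_u\mu)\big)\,du,\qquad 0\le\Delta(\mu)\le M(\mu).$$
Eaton's theorem [7] implies that $\Delta(\mu)=0$ only if $\mu=\bar\mu$.

### 2.2. A stability inequality

**Theorem 1.** *Suppose that $M(\mu)\le1$. Then*

*(i) $W_2(\mu,\bar\mu)\le\sqrt{2\Delta(\mu)}+C\sqrt{(\log d)/d}$, and*

*(ii) $W_1(\mu,\bar\mu)\le C\Delta(\mu)^{1/13}$.*

The leading term in (i) is sharp for every value of $\Delta$. Put mass $p$ at a unit vector $x$ and spread the rest uniformly over the sphere. Then $\Delta=p$, while $W_2^2(\mu,\bar\mu)\ge 2p-2E|x\cdot\Theta|\ge2p-2/\sqrt d$.

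For (i) we reveal the coordinates of $X$ one at a time in a random basis. The coupling is Knothe's [10], used as in Talagrand [15]. The comparison of a random marginal with its average is in the spirit of Sudakov's theorem; see [4], and see [14] for a conditional version.

**Lemma 1.** *Let $Y$ be a square-integrable vector in $\mathbb R^n$, $n\ge2$, and let $\nu_\theta$ be the law of $\theta\cdot Y$ for fixed $\theta$. If $(\theta,v)$ is a uniform orthonormal pair independent of $Y$, then*
$$EW_2^2(\nu_\theta,E\nu_\theta)\le2E\big[E(v\cdot Y\mid\theta,v,\theta\cdot Y)^2\big].$$

*Proof.* Let $F(\theta)\in L^2(0,1)$ be the quantile function of $\nu_\theta$. Then $\|F(\theta)-F(\tilde\theta)\|=W_2(\nu_\theta,\nu_{\tilde\theta})$, so $F$ is Lipschitz. Along a great circle $\theta_s$ with unit velocity $v_s$, and for a test function $\psi$,
$$\frac d{ds}E\psi(\theta_s\cdot Y)=E\big[\psi'(\theta_s\cdot Y)\,E(v_s\cdot Y\mid\theta_s\cdot Y)\big].$$
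The $W_2$-speed of a solution of the continuity equation is almost everywhere at most the $L^2$ norm of its velocity field [1, Theorem 8.3.1]. Averaging over great circles, the right side of the lemma is therefore at least $2E\|\partial_vF(\theta)\|^2$.

The spherical Poincaré inequality, applied to each coordinate of $F$, gives
$$E\|F-EF\|^2\le (n-1)^{-1}E\|\nabla F\|^2=E\|\partial_vF(\theta)\|^2.$$
By convexity of $W_2^2$, the left side of the lemma is at most $2E\|F-EF\|^2$. □

*Proof of Theorem 1(i).* Write $\Delta=\Delta(\mu)$ and $\epsilon_d=\sqrt{(\log d)/d}$. Let $e=(e_1,\dots,e_d)$ be a uniform orthonormal basis independent of $X$. Put
$$\xi_i=e_i\cdot X,\qquad Y_i=\sum_{j\ge i}\xi_je_j,\qquad\mathcal F_i=\sigma(e_j,\xi_j:j<i).$$
Given $\mathcal F_i$, the remaining basis vectors form a uniform frame of their span, independent of $X$. Let $\nu_i$ be the law of $\xi_i$ given $\mathcal F_i$ and $e$, and let $\nu_i^*$ be its law given $\mathcal F_i$ alone. For $i<d$, Lemma 1 and Jensen's inequality give
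$$EW_2^2(\nu_i,\nu_i^*)\le2E\big[E(\xi_{i+1}\mid e,\Pi_{e_{i+1}}X)^2\big]=2\Delta/d.\tag{2}$$
For $i=d$ the left side is at most $4/d$.

Let $k=\lfloor d/2\rfloor$ and $l=d-k$, and set
$$A=(\xi_1,\dots,\xi_k),\quad B=(\xi_{k+1},\dots,\xi_d),\quad a=\|A\|/\sqrt k,\quad b=\|B\|/\sqrt l.$$
If $P$ projects onto an independent uniform $j$-dimensional subspace, the variance of the beta distribution gives
$$E\big(\|PX\|/\sqrt j-\|X\|/\sqrt d\big)^2\le 2/(jd).\tag{3}$$
Likewise $E(\chi_j/\sqrt j-1)^2\le2/j$, where $\chi_j$ denotes an independent chi variable with $j$ degrees of freedom.

Fix $i>k$ and let $n=d-i+1$. Given $\mathcal F_i$, the variable $\xi_i$ is distributed as $\|Y_i\|\zeta$, where $\zeta$ is one coordinate of an independent uniform point of $S^{n-1}$. Since $\zeta\chi_n$ is standard normal and $a$ is $\mathcal F_i$-measurable,
$$EW_2^2\big(\nu_i^*,N(0,a^2)\big)\le n^{-1}E(\|Y_i\|-a\chi_n)^2\le C/(nd).\tag{4}$$

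For $i=k+1,\dots,d$ in turn, couple $\xi_i$ monotonically with a standard normal variable, conditionally on $e$ and on everything revealed earlier. This produces a standard Gaussian vector $G^B$, independent of $(e,A)$. By (2) and (4),
$$\|B-aG^B\|_{L^2}\le\sqrt{2l\Delta/d}+C\epsilon_d.$$
Exchanging the blocks gives a standard Gaussian vector $G^A$, independent of $(e,B)$, with
$$\|A-bG^A\|_{L^2}\le\sqrt{2k\Delta/d}+C\epsilon_d.$$

The vectors $G^A$ and $G^B$ may be dependent, so we resample one of them. Given $(e,A)$, let $(\tilde b,\tilde G)$ be a copy of $(b,G^A)$ that is conditionally independent of $(B,G^B)$. Then $G^B$ is independent of $(e,A,\tilde b,\tilde G)$, and $\tilde G$ is independent of $(e,\tilde b)$. Hence $G=(\tilde G,G^B)$ is standard Gaussian and independent of $(e,\tilde b)$, and $Z=\tilde b\sum G_ie_i$ is spherically symmetric.

By (3), $\|a-\tilde b\|_{L^2}=\|a-b\|_{L^2}\le C/d$. Therefore
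$$\|X-Z\|_{L^2}\le\|(A-\tilde b\tilde G,\,B-aG^B)\|_{L^2}+\sqrt l\,\|a-\tilde b\|_{L^2}\le\sqrt{2\Delta}+C\epsilon_d.$$
Finally, the $W_2$-distance from the law of $Z$ to $\bar\mu$ is at most $\big\|b\chi_d-\|X\|\big\|_{L^2}\le C/\sqrt d$. □

For (ii) we need an estimate that vanishes with $\Delta$. The next lemma uses the smoothing argument of quantitative Cramér–Wold theorems; compare [5].

**Lemma 2.** *In the plane, $W_1(\nu,\bar\nu)\le C\Delta(\nu)^{1/6}M(\nu)^{1/3}$.*

*Proof.* By scaling, assume $M(\nu)=1$, and let $X\sim\nu$. For a unit vector $v\perp\xi$, the characteristic function satisfies $|\partial_v\hat\nu(\xi)|\le\|E(v\cdot X\mid\Pi_vX)\|_{L^2}$. Integration around circles gives $|\hat\nu(\xi)-\hat{\bar\nu}(\xi)|\le C\|\xi\|\sqrt\Delta$. In particular we may assume $\Delta>0$.

Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and put $\phi_R=\phi\min\{1,(2-\|x\|/R)_+\}$. This function is 3-Lipschitz, and $|\phi-\phi_R|\le\|x\|^2/R$. Convolve it with a Gaussian of standard deviation $s$. Parseval's identity and $\|\nabla\phi_R\|_{L^2(dx)}\le CR$ give
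$$\int\phi\,d(\nu-\bar\nu)\le\frac2R+Cs+C\sqrt\Delta\int\|\xi\|\,|\hat\phi_R(\xi)|\,e^{-s^2\|\xi\|^2/2}d\xi\le C\Big(\frac1R+s+\frac{R\sqrt\Delta}{s}\Big).$$
Take $s=1/R=\Delta^{1/6}$. □

*Proof of Theorem 1(ii).* Let $K\mu$ be the law of $X$ after a uniform rotation in a uniform random plane $H$, and let $P$ project onto $H$. The conditional law $\nu$ of $PX$ given $(H,X-PX)$ satisfies $EM(\nu)\le2/d$ and $E\Delta(\nu)=2\Delta/d$. Lemma 2 and Hölder's inequality give
$$W_1(\mu,K\mu)\le C\Delta^{1/6}d^{-1/2}.$$

We now use a coupling familiar from Kac's walk ([12], [13]). Write two points of equal norm as $x=a+b$ and $y=a-b$, with $a\perp b$. Couple their rotations so that $Px$ and $Py$ land on a common ray. The squared distance drops by $4\|Pb\|^2-(\|Px\|-\|Py\|)^2$. If $a\ne0$, then almost surely
$$\big|\|Px\|-\|Py\|\big|=\frac{4|Pa\cdot Pb|}{\|Px\|+\|Py\|}\le\frac{2|Pa\cdot Pb|}{\|Pa\|}.$$
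The drop is thus at least $4(v\cdot b)^2$, where $v$ is a unit vector in $H\cap a^\perp$. Up to sign, $v$ is uniform in $a^\perp$, so the mean drop is at least $\|x-y\|^2/d$. The same bound is immediate if $a=0$.

Starting the coupling from $(X,\|X\|\Theta)$, we get $W_1(K^n\mu,\bar\mu)\le\sqrt2e^{-n/(2d)}$. Since $K$ does not increase $W_1$,
$$W_1(\mu,\bar\mu)\le\inf_n\big(Cn\Delta^{1/6}d^{-1/2}+\sqrt2e^{-n/(2d)}\big)\le C\sqrt d\,\Delta^{1/6}\log(e/\Delta).$$
This proves (ii) when $d\le\Delta^{-1/6}$. Otherwise (ii) follows from (i). □

### 2.3. The first conjecture

**Theorem 2.** *Let $\mu$ have finite second moment, scaled so that $M(\mu)\le1$, and let the $u_n$ be independent and uniform. Then almost surely $(\mu_n)$ is asymptotically spherically symmetric. Moreover, for every $\varepsilon>0$,*
$$E\,\#\{n:W_1(\mu_n,\bar\mu_n)>\varepsilon\}\le Cd/\varepsilon^{13},$$
$$E\,\#\big\{n:W_2(\mu_n,\bar\mu_n)>\varepsilon+C\sqrt{(\log d)/d}\big\}\le2d/\varepsilon^2.$$

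*Proof.* By independence, $E\Delta(\mu_n)=d\,E[M(\mu_n)-M(\mu_{n+1})]$. Hence $E\sum_{n\ge0}\Delta(\mu_n)\le d$. All the assertions now follow from Theorem 1. □

In particular, at most $Cd/\varepsilon^{13}$ suitably chosen symmetrizations bring any such $\mu$ within $W_1$-distance $\varepsilon$ of a spherical law.

The order $d$ cannot be improved by any choice of directions. Let $\mu$ be the centered isotropic Gaussian law with $M(\mu)=1$ on a subspace $L$ of dimension $k=\lfloor d/2\rfloor$, and let $n\le k/2$. Choose subspaces $L_1\subset L$ and $L_2\subset L^\perp$ of dimension $k-n$, both orthogonal to $u_1,\dots,u_n$. The 1-Lipschitz function $(\|P_{L_1}x\|-\|P_{L_2}x\|)/\sqrt2$ is unaffected by these $n$ steps. Its mean is at least $1/\sqrt{2\pi}$ under $\mu_n$, and is zero under every spherical law.

A single deterministic sequence can serve all square-integrable distributions. Call $(u_n)$ *uniformly dense* if it returns to every open cap with bounded gaps. For an example, take a dense sequence $(v_j)_{j\ge0}$ and let $u_n=v_j$ when $2^j$ is the largest power of two dividing $n$.

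**Proposition 1.** *If $(u_n)$ is uniformly dense and $M(\mu)<\infty$, then $(\mu_n)$ is asymptotically spherically symmetric.*

*Proof.* Suppose that $\mu_{n_j}\to\nu$. By (1), $W_2(\mu_n,\mu_{n+1})\to0$, so $\nabla\hat\mu_{n_j+l}\to\nabla\hat\nu$ locally uniformly for each fixed $l$. Given a cap, there is an $l$ for which a subsequence of $u_{n_j+l}$ converges to a point $u$ in its closure. Since $\partial_{u_n}\hat\mu_n=0$ on $u_n^\perp$, we get $\partial_u\hat\nu=0$ on $u^\perp$. By continuity this holds for all $u$, so $\hat\nu$ is radial. □

## 3. Divergence along prescribed directions

### 3.1. The second conjecture

Since $S_u$ is idempotent and $S_{-u}=S_u$, convergence is automatic when the lines $\mathbb Ru_n$ are eventually constant. There is no other case.

**Theorem 3.** *Suppose that the lines $\mathbb Ru_n$ are not eventually constant. Then there is a compactly supported probability measure $\mu$ for which $(\bar\mu_n)$ does not converge weakly. In particular, no sequence of rotated copies of the $\mu_n$ converges.*

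**Theorem 4.** *For almost every sequence of independent uniform directions, there is a compactly supported probability measure $\mu$, depending on the sequence, for which $(\mu_n)$ is not asymptotically spherically symmetric.*

The idea is that two portions of mass are centered separately if they lie on different lines, however close these lines may be. Fine structure hidden in $\mu$ can therefore steer its symmetrals. By (1), a push of size $\varepsilon$ costs only $\varepsilon^2$ of the second moment, so the steering can go on forever.

Deleting immediate repetitions, we assume from now on that $u_{n+1}\ne\pm u_n$. We extend $S_u$ to finite measures by homogeneity and identify densities with measures. Lines parallel to $u$ are written $y+tu$ with $y\perp u$. Let $B_r$ be the centered ball of radius $r$, and let $\|\cdot\|_*$ be the norm dual to $\max(\|\phi\|_\infty,\operatorname{Lip}\phi)$. Constants may now depend on $d$.

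**Proposition 2.** *Let $h_0=0,h_1,h_2,\dots$ be smooth functions supported in $B_1$, with $|h_n|\le1/2$. Suppose that on every line parallel to $u_n$,*
$$\int(h_n-h_{n-1})\,dt=\int t^2(h_n-h_{n-1})\,dt=\int t\,h_n\,dt=0.\tag{5}$$
*Put $\varepsilon_n=\|h_n-h_{n-1}\|_{C^1}$. If $\delta>0$ is small enough and $\sum\varepsilon_n^2\le\delta$, there is a compactly supported finite measure $\mu$ such that*
$$\|\mu_n-(1_{B_3}+h_n)\|_*\le C\delta\quad\text{for all }n.$$

We first deduce the theorems. The proposition is proved in Sections 3.3–3.5.

### 3.2. Quartic forms

Let $\mathcal H$ be the space of homogeneous quartic polynomials. Give it a multiple of the inner product $p(\partial)q$, chosen so that $p_*(x)=\|x\|^4$ has norm one. This inner product is rotation invariant and makes monomials orthogonal. At step $n$, decompose $p=\sum_{j=0}^4p^{[j]}$ orthogonally according to the degree in the coordinate $t=u_n\cdot x$.

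Call $p_0=0,p_1,\dots$ *admissible* if, at each step $n$,
$$p_n^{[1]}=0,\qquad(p_n-p_{n-1})^{[0]}=(p_n-p_{n-1})^{[2]}=0.$$
Its *cost* is $\sum\|p_n-p_{n-1}\|^2$.

Fix a smooth radial $\psi$ supported in $B_1$, with $\int\psi>0$ and $|p(\partial)\psi|\le1/2$ whenever $\|p\|\le3$. Since $\psi$ is even in $t$, admissibility implies (5) for $h_n=p_n(\partial)\psi$. Integration by parts gives $\int qh_n=c\langle p_n,q\rangle$ for $q\in\mathcal H$, with a constant $c>0$.

Fix also a smooth radial cutoff $\chi$ equal to one on $B_3$. If $(p_n)$ is admissible, has $\|p_n\|\le3$, and has cost at most a small $\delta$, Proposition 2 yields a measure with
$$\Big|\int\chi q\,d\mu_n-\int_{B_3}q-c\langle p_n,q\rangle\Big|\le C\delta\|q\|\qquad(n\ge0,\ q\in\mathcal H).\tag{6}$$

*Proof of Theorem 3.* Let $P_n$ be the orthogonal projection $p\mapsto p^{[0]}+p^{[2]}$ at step $n$. Put
$$z_n^m=p_*-P_n\cdots P_{m+1}p_*\quad(n>m),\qquad z_n^m=0\quad(n\le m).$$
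Each sequence $z^m$ is admissible and bounded by 2, and its cost telescopes to at most 1. For $n>m$,
$$\langle z_n^m,p_*\rangle\ge1-\|P_{m+1}p_*\|=:c_0>0,$$
where $c_0$ depends only on $d$.

For $n\ge\max(m,m')$, the difference $z_n^m-z_n^{m'}$ evolves by orthogonal projections. Its norm decreases to a limit, and these limits define a pseudometric on the indices $m$. It is totally bounded because $\mathcal H$ is finite-dimensional. By thinning a Cauchy subsequence, choose $m_1<m_2<\cdots$ so that

- $\|z_n^{m_j}-z_n^{m_{j+1}}\|\le\delta2^{-j}$ for $n>m_{j+2}$, and
- the increments of $z^{m_j}$ after time $m_{j+1}$ have $\ell^2$ norm at most $2^{-j}$.

Choose $a_0=0,a_1,\ldots\in[0,1]$, taking each of the values 0 and 1 infinitely often, with $\sum(a_j-a_{j-1})^2\le\delta^2$. Define the admissible sequence
$$p_n=\sum_j(a_j-a_{j-1})z_n^{m_j}.$$
The intervals $(m_j,m_{j+1}]$ are disjoint, so by the second property the cost is at most $4\delta^2$. For $m_J<n\le m_{J+1}$ and $J\ge2$, summation by parts gives
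$$p_n=a_{J-1}z_n^{m_{J-1}}+(a_J-a_{J-1})z_n^{m_J}+\sum_{j\le J-2}a_j(z_n^{m_j}-z_n^{m_{j+1}}).$$
The last two terms together have norm at most $3\delta$. For small $\delta$ we thus have $\|p_n\|\le3$ for all $n$, and
$$\liminf\langle p_n,p_*\rangle\le3\delta,\qquad\limsup\langle p_n,p_*\rangle\ge c_0-3\delta.$$
By (6), the integrals of the bounded radial function $\chi p_*$ do not converge. Normalize $\mu$ to finish. □

*Proof of Theorem 4.* Fix a direction $e$ and let $v=(e\cdot x)^4$, so that $\|v\|\le1$. Almost surely, consecutive directions are nonparallel, and there are arbitrarily late, arbitrarily long blocks of directions arbitrarily close to $e$.

For any scalars $b_n$, the recursion $y_0=0$, $y_n=y_{n-1}-y_{n-1}^{[1]}+b_n(u_n\cdot x)^4$ is admissible. Take $b_n=1/L$ on the first half of a block of length $2L$, $b_n=-1/L$ on the second half, and $b_n=0$ elsewhere. If every direction in the block were $e$, the sequence would rise linearly to $v$ and return to zero, at cost at most $2/L$. After the block, $y_n$ evolves by orthogonal projections, so its remaining cost is at most its squared norm at the end of the block.

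By continuity, we can choose successive blocks so that the $j$th such sequence

- is bounded by 2 and has cost at most $4\delta^24^{-j}$,
- is within $\delta$ of $v$ at the midpoint of its block, and
- has norm at most $\delta2^{-j}$ after its block.

Their sum $(p_n)$ is bounded by 3, has cost at most $4\delta^2$, and comes within $2\delta$ of $v$ infinitely often. Apply (6) with $q=(e\cdot x)^4-(\tilde e\cdot x)^4$, where $\tilde e\perp e$ is a unit vector. We have $\langle v,q\rangle>0$, whereas $\chi q$ integrates to zero against every spherically symmetric measure. A small $\delta$ gives the result. □

### 3.3. Smooth densities

For a density $g$ and a direction $u$, put
$$\rho(y)=\int g(y+tu)\,dt,\qquad J(y)=\int t\,g(y+tu)\,dt,\qquad L_ug=(\rho,J).$$
The *center function* is $m=J/\rho$, with $0/0=0$. Then $S_ug(y+tu)=g(y+(t+m(y))u)$. If $g$ is supported in $B_R$, then $S_ug$ is supported in $B_{2R}$.

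**Lemma 3.** *Consider densities supported in $B_R$.*

*(i) $S_u$ is continuous in $L^1$. If $f$ is Lipschitz, then*
$$\|S_uf-S_ug\|_1\le\|f-g\|_1+C_R\big(\operatorname{Lip}(f)\,\|f-g\|_1\big)^{1/2}.$$

*(ii) If $g_j\to\nu$ weakly and $L_ug_j$ converges in $L^1$, then $S_ug_j\to S_u\nu$ weakly.*

*Proof.* (i) From $\rho_f(m_f-m_g)=J_f-J_g+m_g(\rho_g-\rho_f)$ we get $\int\rho_f|m_f-m_g|\le2R\|f-g\|_1$. Also,
$$\|S_uf-S_ug\|_1\le\|f-g\|_1+\iint\big|f(y+(t+m_f)u)-f(y+(t+m_g)u)\big|\,dt\,dy.$$
The inner integral is at most $2\rho_f$ and tends to zero with $m_f-m_g$. This proves continuity. For Lipschitz $f$ it is also at most $4R\operatorname{Lip}(f)|m_f-m_g|$. Take the geometric mean of the two bounds and apply Cauchy–Schwarz.

(ii) If $(\rho,J)$ is the limit of $L_ug_j$, then $m=J/\rho$ is the conditional mean for $\nu$. For bounded continuous $\tilde m$,
$$\int\rho_j|m_j-\tilde m|=\int|J_j-\tilde m\rho_j|\longrightarrow\int\rho\,|m-\tilde m|.$$
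The limit can be made arbitrarily small, and shearing by $\tilde m$ is weakly continuous. □

Let $\mathcal G$ consist of the smooth, compactly supported $g\ge0$ satisfying
$$|\partial^\alpha g|\le C_{\alpha,\epsilon}\,g^{1-\epsilon}\quad\text{for all multi-indices }\alpha\text{ and all }0<\epsilon<1.$$

**Lemma 4.** *$S_u\mathcal G\subset\mathcal G$. For supports in a fixed ball, each constant $C_{\alpha,\epsilon}$ for $S_ug$ is bounded by a polynomial in finitely many of the constants for $g$.*

*Proof.* Hölder's inequality gives $|\partial^\alpha\rho|+|\partial^\alpha J|\le C\rho^{1-\epsilon}$. Hence $|\partial^\alpha m|\le C\rho^{-\epsilon}$ on $\{\rho>0\}$, for every $\epsilon$. Since $g(y+tu)^2\le\operatorname{Lip}(g)\rho(y)$, it follows that $|\partial^\alpha m(y)|\le Cg(y+tu)^{-2\epsilon}$ for every $t$.

The chain rule now gives the required bounds on the open cylinder $\{\rho>0\}$, with constants of the stated form. As $S_ug\le C\sqrt\rho$, all derivatives tend to zero at the boundary of this cylinder. So $S_ug$ is smooth everywhere. □

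For $g\in\mathcal G$, let $g_0=g$ and $g_k=S_{u_k}g_{k-1}$. Let $m_k$ be the center function used at step $k$, and let $\Phi_k$ be the composition of the first $k$ shears $x\mapsto x-m_j(\Pi_{u_j}x)u_j$. It is a volume-preserving diffeomorphism from $\{g>0\}$ onto $\{g_k>0\}$, and $g_k\circ\Phi_k=g$.

The vector field $Z_k=(D\Phi_{k-1})^{-1}u_k$ is tangent to the preimages of the lines centered at step $k$. Define the *tangency set*
$$T_n(g)=\{x:g(x)>0,\ Z_k(x)\parallel Z_n(x)\text{ for some }k<n\}.$$
For $\xi\perp u_n$, put $\varphi=\xi\cdot\Phi_{n-1}$. Let $\Omega\subset\{g>0\}$ be the open set where the directional derivatives $Z_k\varphi$, $k<n$, are all nonzero. By Fubini's theorem, for almost every $\xi\in u_n^\perp$ the set $\Omega$ contains almost all of $\{g>0\}\setminus T_n(g)$, and $\xi\cdot u_{n+1}\ne0$. We always choose such a $\xi$.

To compare the histories of two densities before step $n$, put
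$$D_n(g,\tilde g)=\sum_{0\le k<n}\|g_k-\tilde g_k\|_*+\sum_{1\le k<n}\|L_{u_k}(g_{k-1}-\tilde g_{k-1})\|_1.$$
Call a sequence of functions indexed by $N$ *negligible* if it is $O(N^{-j})$ in $C^l$ for all $j$ and $l$. The next lemma inserts an oscillation that the first $n-1$ steps hardly detect. Let $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 5.** *Let $g\in\mathcal G$. Let $w(x,\theta)$ be smooth and positive on $\mathbb R^d\times\mathbb T$, with mean one in $\theta$, and equal to one for $x$ outside a compact subset of $\Omega$. Put*
$$g^N(x)=g(x)w(x,N\varphi(x)),\qquad\kappa_\theta=(g\,w(\cdot,\theta))\circ\Phi_{n-1}^{-1},\qquad F(x,\theta)=S_{u_n}\kappa_\theta(x).$$
*Then $g^N\in\mathcal G$, and the following are negligible:*
$$g_k^N-g^N\circ\Phi_k^{-1}\ \text{ and }\ L_{u_k}(g^N_{k-1}-g_{k-1})\quad(1\le k<n),\qquad g_n^N(x)-F(x,N\xi\cdot x).$$
*Moreover $D_n(g,g^N)\to0$.*

*Proof.* Put $f_k^N=g^N\circ\Phi_k^{-1}$, extended by zero. These functions lie in $\mathcal G$ with constants growing polynomially in $N$. By Lemma 4, so do their successive symmetrals. By interpolation, it therefore suffices to check negligibility in $L^1$.

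For $k<n$, the difference $f^N_{k-1}-g_{k-1}$ has the form $a(x,N\varphi(\Phi_{k-1}^{-1}x))$, where $a$ is smooth and has mean zero in its second argument. On the compact support of $a$, the phase has nonzero derivative along $u_k$. Repeated integration by parts shows that $L_{u_k}(f^N_{k-1}-g_{k-1})$ is negligible. It is supported in a compact set on which the projection of $g_{k-1}$ is positive.

It follows that the center function of $f_{k-1}^N$ differs negligibly from $m_k$, so $S_{u_k}f^N_{k-1}-f_k^N$ is negligible. Lemma 3(i) and induction show that $g_k^N-f_k^N$ is negligible for $k<n$. This gives the first two assertions.

Next, $f_{n-1}^N(x)=\kappa_{N\xi\cdot x}(x)$, and $\xi\cdot x$ is constant on lines parallel to $u_n$. Thus $S_{u_n}f_{n-1}^N(x)=F(x,N\xi\cdot x)$, and Lemma 3(i) gives the third assertion. Finally, $f_k^N\to g_k$ weakly by the Riemann–Lebesgue lemma, so $D_n(g,g^N)\to0$. □

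**Lemma 6.** *Given $g\in\mathcal G$ and $n\ge1$, there is $\tilde g\in\mathcal G$ with the same support for which $\|g-\tilde g\|_1$ and $\int_{T_n(\tilde g)}\tilde g$ are arbitrarily small.*

*Proof.* We use induction, noting that $T_1$ is empty. To pass from $n$ to $n+1$, we may assume that $T_n(g)$ has small mass. Choose a compact $Q\subset\Omega$ carrying nearly all the mass, and $0\le\chi\in C_c^\infty(\Omega)$ equal to one on $Q$. Apply Lemma 5 with
$$w(x,\theta)=1+\lambda\chi(x)\,(u_n\cdot\Phi_n(x))\cos2\pi\theta,$$
where $\lambda>0$ is small. Then $|g^N-g|\le C\lambda g$. The center function of $\kappa_\theta$ is
$$m(y,\theta)=m_n(y)+\frac{\lambda I_2(y)\cos2\pi\theta}{\rho(y)+\lambda I_1(y)\cos2\pi\theta},\qquad I_j=\int(t-m_n)^j\,(\chi g)\circ\Phi_{n-1}^{-1}\,dt,$$
where $\rho$ is the projection of $g_{n-1}$. Both $I_2$ and $\rho$ are positive on the compact set $\Pi_{u_n}\Phi_{n-1}(Q)$, so $|\partial_\theta m|\ge c|\sin2\pi\theta|$ there.

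Let $\Phi_k^N$, $Z_k^N$ and $m_k^N$ belong to $g^N$. By Lemma 5, $\Phi_k^N-\Phi_k$ is negligible near $Q$ for $k<n$, and $m_n^N(y)-m(y,N\xi\cdot y)$ is negligible on compact subsets of $\{\rho>0\}$. Hence, uniformly on $Q$,
$$D\Phi_n^N\,Z_k^N=-N\,\partial_\theta m(\Pi_{u_n}\Phi_{n-1},N\varphi)\,(Z_k\varphi)\,u_n+O(1)\qquad(k<n).$$
On the other hand, $D\Phi_n^NZ_n^N=u_n$ and $D\Phi_n^NZ_{n+1}^N=u_{n+1}\ne\pm u_n$. A point of $Q\cap T_{n+1}(g^N)$ must therefore satisfy $|\sin2\pi N\varphi|\le C/N$. The volume of this set tends to zero, so $g^N$ serves for large $N$. □

### 3.4. Relaxed symmetrization

A *splitting* of a density $g$ is a jointly measurable family $\kappa_\theta\ge0$ with $\int_{\mathbb T}\kappa_\theta\,d\theta=g$. We call $\int_{\mathbb T}S_u\kappa_\theta\,d\theta$ a *relaxed symmetral* of $g$. By homogeneity, finite decompositions and their further splittings can be put in this form. The definition also makes sense on a single line.

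After a slight averaging in the next direction, every relaxed symmetral is nearly a true one.

**Lemma 7.** *Let $g\in\mathcal G$, let $f$ be a relaxed symmetral of $g_{n-1}$ in the direction $u_n$, and let $\tau>0$. There are $\tilde g\in\mathcal G$ with the same support as $g$, and a probability measure $\eta$ on $[-\tau,\tau]u_{n+1}$, for which $D_n(g,\tilde g)$ and $\|\tilde g_n*\eta-f\|_1$ are arbitrarily small.*

*Proof.* Let $\eta$ be uniform on a centered segment so short that $\|f*\eta-f\|_1$ is small. Write the splitting as $g_{n-1}(x)v(x,\theta)$, where $v$ has mean one in $\theta$. Lemma 3(i), with $\theta$ as an extra coordinate, shows that a relaxed symmetral depends continuously on its splitting in $L^1(dx\,d\theta)$. Mollifying $v$ and mixing it with the constant 1, we may assume that it is smooth and positive. Keep this $v$ fixed.

By Lemma 6, replace $g$ with an $L^1$-close density whose tangency set has small mass. By Lemma 3(i), this changes $g_1,\dots,g_{n-1}$ arbitrarily little in $L^1$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\int(1-\chi)g$ small, and apply Lemma 5 to
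$$w(x,\theta)=1-\chi(x)+\chi(x)\,v(\Phi_{n-1}(x),\theta).$$
Since $v$ is fixed and locally bounded, the resulting splitting is close to the original one. So $\int F\,d\theta$ is $L^1$-close to $f$.

The function $F$ is continuous with compact support, and $\xi\cdot u_{n+1}\ne0$. Hence $F(x,N\xi\cdot x)*\eta\to(\int F\,d\theta)*\eta$ in $L^1$. Take $\tilde g=g^N$ with $N$ large. □

Now assume the hypotheses of Proposition 2. With $C_1$ a large constant, put
$$r_n=3+\delta2^{-n},\qquad f_n=1_{B_{r_n}}+h_n,\qquad\gamma_n=C_1\varepsilon_n^2+\delta2^{-n}.$$
The next lemma passes from $f_{n-1}$ to $f_n$ while discarding only a fraction $\gamma_n$ of the mass.

**Lemma 8.** *For each $n\ge1$ there is $\tau_n\in(0,\delta]$ with the following property on every line parallel to $u_n$. Let $g$ be a density of bounded support on the line, and $\eta$ a probability measure on $[-\tau_n,\tau_n]$. If $g*\eta\ge f_{n-1}$ off a set of length at most $\tau_n$, then $g$ has a relaxed symmetral that is at least $(1-\gamma_n)f_n$. The splitting depends measurably on the line whenever $g$ does.*

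*Proof.* Only lines meeting $B_{r_n}$ matter. On such a line, $f=f_{n-1}$ is supported on a centered interval $I$ of half-length at least $r_{n-1}-r_n$. Write $\kappa^\circ$ for the centered translate of $\kappa$.

*Step 1: splitting $f$.* If the line misses $B_1$, or if $\varepsilon_n=0$, use the single centered piece $\kappa_0=f$. Otherwise $I\supset[-2,2]$. Let $V(t)=\int_{-\infty}^t(h_n-h_{n-1})$. By (5), $V$ is supported in $[-1,1]$, and
$$\int tV=0,\qquad\int V=\int tf.$$
Fix a smooth even $b$ supported in $[-3/2,3/2]$, with $0\le b\le1/10$ and $b=1/10$ on $[-1,1]$. With $s=10\varepsilon_n\le1/2$, put
$$\lambda_\pm=b\pm\frac V{2s},\qquad\kappa_\pm(t)=\lambda_\pm(t\mp s),\qquad\kappa_0=f-\kappa_+-\kappa_-.$$
Then $0\le\lambda_\pm\le1/5$, and $\kappa_0\ge1/10$ on $I$. Both $\lambda_\pm$ are centered. So is $\kappa_0$, because $\kappa_++\kappa_-$ has first moment $s\int(\lambda_+-\lambda_-)=\int tf$.

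The second derivatives of $\lambda_\pm$ are uniformly bounded, so Taylor's formula gives
$$\sum_j\kappa_j^\circ=f+s(\lambda_+'-\lambda_-')+O(s^2)\ge1+h_n-C\varepsilon_n^2\quad\text{on }I.\tag{7}$$
The final inequality also holds in the single-piece case. For fixed $n$, the masses and variances of the pieces are bounded below uniformly over the lines. The weights $w_j=\kappa_j/f$, extended by constants outside $I$, are uniformly Lipschitz.

*Step 2: smoothing a piece.* Suppose that $\kappa$ is supported in $[-5,5]$ and, after normalization, has mean $m$ and variance $\sigma^2$. Let $\beta$ be a smooth even probability density on $[-a,a]$, with $10a<\sigma^2$. Split $\kappa$ into the pieces
$$\kappa(t)\big(1+z(t-m)/\sigma^2\big),\qquad z\sim\beta.$$
The piece indexed by $z$ has mean $m+z$. The relaxed symmetral is therefore at least $(1-10a/\sigma^2)\,\kappa^\circ*\beta$.

*Step 3: splitting $g$.* With $0/0=0$, put
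$$q=\frac{\min(f,g*\eta)}{g*\eta},\qquad g^\flat(t)=g(t)\int q(t+z)\,\eta(dz)\le g(t).$$
The measure $g(t)q(t+z)\,dt\,\eta(dz)$ couples $g^\flat$ to $\min(f,g*\eta)$ with displacement at most $\tau_n$. Hence $g^\flat$ is supported in $[-5,5]$, and $\|g^\flat-f\|_*\le C\tau_n$.

Split $g$ into $g-g^\flat$ and the pieces $w_jg^\flat$, and apply Step 2 to the latter. As $\tau_n\to0$, their masses, means and variances tend to those of the $\kappa_j$. For fixed $\beta$, also $(w_jg^\flat)^\circ*\beta\to\kappa_j^\circ*\beta$ uniformly. These limits are uniform over the lines and over the allowed $g$ and $\eta$.

Choose first $a<r_{n-1}-r_n$ small, and then $\tau_n$ small. By (7), the relaxed symmetral is at least $1+h_n-C\varepsilon_n^2-\delta2^{-n-1}$ on $B_{r_n}$. Since $f_n\ge1/2$ there, the bound follows. Measurability is clear from the formulas. □

### 3.5. Proof of Proposition 2

Lemma 7 leaves a small exceptional set at each step, and we must keep these sets from spreading. For a Borel set $A\subset B_4$, define
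$$\Gamma_nA=\{x\in B_4:\operatorname{length}(A\cap(x+\mathbb Ru_n))>\tau_n/n\}.$$
We claim that for each $k$ there is $\alpha_k>0$ such that
$$\operatorname{vol}(A)\le\alpha_k\ \Longrightarrow\ \operatorname{vol}(\Gamma_n\cdots\Gamma_{k+1}A)\le\delta2^{-k}\quad\text{for all }n\ge k.\tag{8}$$

Indeed, $1_{\Gamma_nA}\le C_n1_A*\omega_n$, where $\omega_n$ is uniform on $[-8,8]u_n$. Let $W$ be the span of $u_{k+1},u_{k+2},\dots$, and choose $l$ so that $u_{k+1},\dots,u_l$ span it. For $n\le l$, the volume in (8) is at most $C_k\operatorname{vol}(A)$. The convolution $\omega_{k+1}*\cdots*\omega_l$ has a bounded density on $W$, so for some $b_k>0$,
$$\Gamma_l\cdots\Gamma_{k+1}A\subset A^*:=\{x\in B_4:\operatorname{vol}_W(A\cap(x+W))\ge b_k\}.$$
Now $\operatorname{vol}(A^*)\le C_k\operatorname{vol}(A)$ by Fubini's theorem, and $\Gamma_nA^*\subset A^*$ for every $n>k$. This proves (8).

Put $c_n=\prod_{k\le n}(1-\gamma_k)^2\ge1-C\delta$. We construct densities $g^{(n)}\in\mathcal G$ with a common support, sets $\Lambda_n\subset B_4$ of volume at most $\alpha_n$, and probability measures $\eta_n$ on $[-\tau_{n+1},\tau_{n+1}]u_{n+1}$, such that
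$$g_n^{(n)}*\eta_n\ge c_nf_n\quad\text{off }A_n:=\bigcup_{k=1}^n\Gamma_n\cdots\Gamma_{k+1}\Lambda_k,\tag{9}$$
$$D_n(g^{(n-1)},g^{(n)})\le\delta2^{-n}\qquad(n\ge1).\tag{10}$$

Start with $\eta_0$ the point mass at zero, and with $g^{(0)}\in\mathcal G$ satisfying $g^{(0)}\ge f_0$ and $\int g^{(0)}\le\int f_0+\delta$. A radial cutoff equal to $\exp(-1/(R-\|x\|))$ near the boundary of its support $B_R$ will do.

Suppose that stage $n-1$ is complete, and let $A_n'=\bigcup_{k<n}\Gamma_n\cdots\Gamma_{k+1}\Lambda_k$. A line parallel to $u_n$ through a point of $B_4\setminus A_n'$ meets $A_{n-1}$ in length at most $\tau_n$. Apply Lemma 8 to $g_{n-1}^{(n-1)}/c_{n-1}$ on these lines, and use the trivial splitting on the others. We obtain a relaxed symmetral $f$ of $g^{(n-1)}_{n-1}$ with $f\ge c_{n-1}(1-\gamma_n)f_n$ off $A_n'$.

Lemma 7 and Markov's inequality now provide $g^{(n)}$ and $\eta_n$ satisfying (10), for which
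$$\Lambda_n=\big\{x\in B_4:|g_n^{(n)}*\eta_n-f|>c_{n-1}(1-\gamma_n)\gamma_n/2\big\}$$
has volume at most $\alpha_n$. Since $f_n\ge1/2$ on $B_{r_n}$, (9) follows.

Fix $k$ and let $n\to\infty$. The densities $g_k^{(n)}$ are supported in a fixed ball. By (10), they converge weakly to a measure $\mu_k$, and $L_{u_k}g_{k-1}^{(n)}$ converges in $L^1$. Lemma 3(ii) gives $\mu_k=S_{u_k}\mu_{k-1}$. The $\mu_k$ are thus the symmetrals of the compactly supported measure $\mu=\mu_0$.

By (10) again, $\|\mu_n-g_n^{(n)}\|_*\le\delta$, and $g_n^{(n)}$ has mass at most $\int f_0+2\delta\le\int f_n+C\delta$. By (8), $\operatorname{vol}(A_n)\le\delta$. The lower bound (9) and this bound on the mass give $\|g_n^{(n)}*\eta_n-f_n\|_1\le C\delta$. Since $\tau_{n+1}\le\delta$ and $r_n-3\le\delta$, the proposition follows. □

**Remarks**

(1) For a uniformly dense sequence, Proposition 1 and Theorem 3 apply together. The symmetrals of the measure in Theorem 3 then approach the set of spherical laws and wander near it forever. Asymptotic spherical symmetry therefore cannot be upgraded to convergence in Proposition 1.

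(2) If $\mu$ has a density, Theorem 2 does not hold merely through collapse to the origin. Each step is a volume-preserving bijection, so the densities are equimeasurable and every limit point is absolutely continuous.

(3) Theorem 2 counts exceptional steps, and gives no bound at a prescribed step. We have not tried to optimize the exponent 13.

(4) The operation $S_u$ needs only a finite mean. The first conjecture for distributions with finite mean and infinite second moment is not settled here. We also do not know whether the measures in Theorems 3 and 4 can be taken to have densities.
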